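\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Sharp Dependence Thresholds for Core Existence\\ in Large Robust Newsvendor Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan and Nguyen showed that a robust newsvendor game has a non-empty core exactly when it is balanced, and that balancedness can fail when only marginal demand distributions are known. We determine how much ambiguity in the dependence a large game can withstand. The retailers form blocks of bounded size whose demands have known, bounded densities on a bounded set, and the joint distribution is within relative entropy $\rho$ of independence across blocks. As the number $N$ of retailers grows, core existence has a sharp threshold of order $1/N$, determined by the critical ratio and the covariance matrices of the blocks. A second sharp threshold applies when arbitrary payoff distribution schemes are allowed, and transfer prices attain it. Once $\rho$ exceeds a constant multiple of $1/N$, the least core value is of order $\min\{\rho/\sqrt N,\sqrt{\rho/N},1\}$.
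\end{abstract}
Keywords: Cooperative games; newsvendor games; distributional ambiguity; relative entropy; least core.

\section{Introduction}
Retailers who serve their customers from a common stock can offset one another's demand fluctuations. Such an arrangement lasts only if the profit is divided so that no group would earn more on its own. Newsvendor games model this question. Let $\N=\{1,\ldots,N\}$ be the set of retailers and let $d_i\ge0$ be the random demand of retailer $i$. All retailers sell at price $1$ and buy at cost $1-\tau$, where $\tau\in(0,1)$ is the critical ratio. For a vector $a$ and a coalition $\cS\subseteq\N$, write $a(\cS)=\sum_{i\in\cS}a_i$. Under a joint demand distribution $P$, a coalition that orders $y$ units has expected profit
\[
v_P(y,\cS)=\E_P\,\pi(y,d(\cS)),\qquad \pi(y,x)=\tau y-(y-x)^+ .
\]
The optimal profit $\bar v_P(\cS)=\max_y v_P(y,\cS)$ is attained at a $\tau$-quantile of $d(\cS)$, so it does not matter whether $y$ ranges over $\R_+$ or $\R$.

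When $P$ is known, a stable division always exists. Hartman et al.\ \cite{HDS} proved this for particular distributions and M\"uller et al.\ \cite{MSS} in general. Montrucchio and Scarsini \cite{MS} and Chen and Zhang \cite{CZ} gave an explicit stable division based on dual prices. Cooperative games with random payoffs were studied by Suijs et al.\ \cite{Suijs} and Timmer et al.\ \cite{Timmer}, among others; see the survey by Grabisch and Lorenzini \cite{GL}. Pantazis et al.\ \cite{Pan} give statistical guarantees for a core defined through Wasserstein balls, assuming that this core is non-empty.

The work closest to ours is that of Doan and Nguyen \cite{DN}. They partition $\N$ into blocks $\N_1,\ldots,\N_R$ with known demand distributions $P_1,\ldots,P_R$. The grand coalition chooses one order quantity and one vector of profit shares, which must be stable for every distribution in the Fr\'echet class $\cP(P_1,\ldots,P_R)$ of distributions with these marginals. For a general uncertainty set they prove that such a core solution exists if and only if the game is balanced \cite[Theorem 2]{DN}. For the Fr\'echet class they show that imputations exist, give necessary conditions for core solutions, and exhibit an empty core \cite[Theorems 3 and 4, Example 1]{DN}. The journal version \cite{DN20} allows overlapping marginals and derives existence conditions from the structure of worst-case distributions. Balancedness involves exponentially many values, each defined by a fractional program over distributions, and it does not reveal how much ambiguity is compatible with stability.

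We answer that question for large games. Let $P_I=P_1\otimes\cdots\otimes P_R$, the benchmark in the experiments of \cite{DN}, and consider the ambiguity sets
\[
\cP_\rho=\{P\in\cP(P_1,\ldots,P_R):\ \KL(P\|P_I)\le\rho\},\qquad 0\le\rho\le\infty .
\]
The relative entropy $\KL(P\|P_I)$, taken with natural logarithms, is the total correlation of the blocks. The radius $\rho=0$ gives a deterministic game, and $\rho=\infty$ gives the game of \cite{DN}. We build on an idea of Lam \cite{Lam16,Lam18}: to first order, an expectation moves over a small divergence ball in proportion to a standard deviation, and fixing the marginals removes the additive part of the integrand. Here this idea has to be applied uniformly over all coalitions and all their order quantities while the dimension grows.

\subsection*{Contributions and paper outline}
Our theorems assume blocks of bounded size, bounded demands with bounded densities (Assumption \ref{as}), and sufficiently many blocks. Sections \ref{sec:det} and \ref{sec:rob} contain the model and the estimates we need. The results are as follows.
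\begin{enumerate}
\item[(1)] Section \ref{sec:exist} replaces balancedness by an explicit criterion that is exact up to a factor $1+o(1)$ in $\rho$. The core is non-empty below a threshold $\rho_1$ of order $1/N$ and empty above it. A second threshold $\rho_0$ plays the same role when all payoff distribution schemes are allowed. Both depend on the marginals only through their covariance matrices.
\item[(2)] Section \ref{sec:comp} shows how to compute the thresholds. For single-retailer blocks with equal variances and $\tau=1/2$, they are $\rho_1=1/(4\pi N)$ and $\rho_0=1/((\pi-2)N)$.
\item[(3)] Section \ref{sec:least} determines the least core value up to constant factors for every radius from a constant multiple of $1/N$ up to and including $\rho=\infty$.
\end{enumerate}

\section{Deterministic Newsvendor Games}\label{sec:det}
We first measure how much each coalition gains by staying in the grand coalition when the distribution is $P_I$. The following assumption is in force throughout.

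\begin{assumption}\label{as}
There are $R\ge2$ blocks, each with at most $m$ retailers. Each $P_r$ is supported on $[0,B]^{\N_r}$ and has a Lebesgue density bounded by $L$.
\end{assumption}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau,m,B,L$ and may change between occurrences. Asymptotic statements refer to an arbitrary sequence of games with these four parameters fixed and $R\to\infty$. Coalitions may be chosen arbitrarily along the sequence, so the estimates are uniform in them. Expectations without a subscript, variances and the $L^2$ norm $\|\cdot\|$ refer to $P_I$, and we abbreviate the subscript $P_I$ to $I$. Put
\begin{gather*}
D=d(\N),\quad \mu_i=\E d_i,\quad X_\cS=d(\cS)-\mu(\cS),\quad \sigma_\cS=\|X_\cS\|,\quad \sigma=\sigma_\N,\quad Z=X_\N/\sigma,\\
b_i=\mathrm{Cov}(d_i,D),\qquad \Gamma(\cS)=\sigma\sigma_\cS-b(\cS)\ge0 .
\end{gather*}
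By Hoeffding's inequality, each exponential moment of $|X_\cS|/\sqrt{|\cS|}$ is bounded by a constant. With $\Phi$ and $\varphi$ the standard normal distribution function and density, let
\[
\xi=\Phi^{-1}(\tau),\qquad k=\varphi(\xi),\qquad A=\tau(1-\tau),\qquad \beta=1-k^2/A,\qquad f=k/\sigma .
\]
The function $\chi(x)=\I\{x\le\xi\}-\tau$ satisfies
\begin{equation}\label{eq:chi}
\int\chi\varphi=0,\qquad\int\chi^2\varphi=A,\qquad\int x\chi\varphi=-k,\qquad\int(\chi+kx)^2\varphi=A\beta ,
\end{equation}
so $0<\beta<1$. The function $\ell(x)=\int(x-t)^+\varphi(t)\,dt-\tau x$ is strictly convex, with minimum $\ell(\xi)=k$. For every $P\in\cP_\infty$,
\begin{equation}\label{eq:mis}
\tau\mu(\cS)-v_P(\gamma,\cS)=\E_P\big[\tau(d(\cS)-\gamma)^++(1-\tau)(\gamma-d(\cS))^+\big]\ge A\,\E_P|d(\cS)-\gamma| .
\end{equation}
The first lemma collects standard estimates and is proved in the Appendix.

\begin{lemma}\label{lem:basic}
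Let $\cS\ne\emptyset$ and $\cT=\N\setminus\cS$.
\begin{itemize}
\item[(a)] We have $c|\cS|\le\sigma_\cS^2\le C|\cS|$, $|b_i|\le C$, and
\[
c|\cT|\sqrt{|\cS|/N}\le\Gamma(\cS)\le C\sqrt{N|\cS|},\qquad \Gamma(\cS)\ge(1-C|\cT|/N)\,\sigma_\cT^2/2 .
\]
\item[(b)] The density of $d(\cS)$ is at most $C/\sqrt{|\cS|}$. If $|\cS|\to\infty$, the density of $X_\cS/\sigma_\cS$ converges uniformly to $\varphi$.
\item[(c)] We have $\bar v_I(\cS)\ge c|\cS|$ and $c\sqrt{|\cS|}\le\tau\mu(\cS)-\bar v_I(\cS)\le C\sqrt{|\cS|}$. If $|\cS|\to\infty$, then uniformly in $\gamma$,
\[
v_I(\gamma,\cS)=\tau\mu(\cS)-\sigma_\cS\,\ell\big((\gamma-\mu(\cS))/\sigma_\cS\big)+o(\sqrt{|\cS|}).
\]
\end{itemize}
\end{lemma}

In particular $f$ is of order $N^{-1/2}$, and a $\tau$-quantile $y_I$ of $D$ satisfies $(y_I-\mu(\N))/\sigma\to\xi$. The dual allocation of \cite{MS,CZ} is $e_i=\E[d_i\I\{D\le y_I\}]$. We have $\pi(\gamma,x)\le\tau\gamma+\I\{D\le y_I\}(x-\gamma)$, with equality at $(\gamma,x)=(y_I,D)$. Hence $e(\cS)\ge\bar v_I(\cS)$ for all $\cS$, and $e(\N)=\bar v_I(\N)$.

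To compare an order $y$ of $\N$ with an order $\gamma$ of $\cS\subsetneq\N$, we use the following notation in the rest of the paper:
\begin{gather*}
\cT=\N\setminus\cS,\qquad w=y-y_I,\qquad \omega=y-\mu(\cT)-\gamma,\qquad n=|\cT|+\omega^2,\\
a=X_\cT-\omega,\qquad W=\I\{D\le y\},\qquad \Lambda=\int_0^a(\I\{D\le y+t\}-W)\,dt .
\end{gather*}
Thus $n$ measures how far $(\cS,\gamma)$ is from $(\N,y)$. Note that $0\le\Lambda\le|a|\,\I\{|D-y|\le|a|\}$. Since $\gamma-d(\cS)=y-D+a$,
\begin{equation}\label{eq:id}
\pi(y,D)-\pi(\gamma,d(\cS))=\tau d(\cT)+G,\qquad\text{where }G=(W-\tau)a+\Lambda .
\end{equation}
For $\kappa\in\{0,1\}$ let
\[
g_\kappa=\kappa(W-\tau)X_\cT-\omega(W-\tau+kZ),\qquad\text{so that }G=g_1+k\omega Z+\Lambda .
\]

\begin{lemma}\label{lem:near}
We have $e_i=\tau\mu_i-fb_i+o(f)$. If $w=O(1)$ and $n=o(N)$, then
\begin{equation}\label{eq:exp}
v_I(y,\N)-v_I(\gamma,\cS)=e(\cT)+f\big[(\sigma_\cT^2+\omega^2)/2-w\omega\big]+o(fn).
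\end{equation}
Under the same conditions $\|\Lambda\|^2=o(n)$, and both $\|g_\kappa\|^2$ and $\E[g_\kappa g_1]$ equal $A(\kappa\sigma_\cT^2+\beta\omega^2)+o(n)$.
\end{lemma}

\begin{proof}
Write $X_\N=X'+X''$, where $X'$ is the centred demand of the blocks that meet $\cT$. Then $X''$ is independent of $(X_\cT,X')$, $\E[X_\cT X']=b(\cT)$, and $\|X''\|/\sigma\to1$. Let $F(x)=P_I(X''\le y_I-\mu(\N)+x)$ and
\[
M=|w|+|a|+|X'|,\qquad \eta=\sup_{|x|\le M}|F'(x)/f-1| .
\]
We have $\E M^4=O(n^2)$, so $M/\sigma\to0$ in probability. By Lemma \ref{lem:basic}(b), $\eta$ is bounded and tends to $0$ in probability. Therefore $\E[\eta M]=o(\sqrt n)$ and $\E[\eta M^2]=o(n)$. Moreover $|F(x)-F(0)-fx|\le f\eta M$ for $|x|\le M$.

From $\tau=\E F(-X')$ we get $F(0)=\tau+o(f\sqrt n)$. Conditioning on the blocks that meet $\cT$ gives
\begin{align*}
\E G&=\E\int_0^a\big(F(w+t-X')-\tau\big)dt=f\,\E\big[a(w-X')+a^2/2\big]+o(fn)\\
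&=f\big[(\sigma_\cT^2+\omega^2)/2-w\omega-b(\cT)\big]+o(fn).
\end{align*}
In the same way, with $w=\omega=0$, we get $e(\cT)-\tau\mu(\cT)=\E[X_\cT F(-X')]=-fb(\cT)+o(f|\cT|)$. Together with \eqref{eq:id}, this proves the first two claims.

Given the blocks that meet $\cT$, the event $|D-y|\le|a|$ has probability at most $Cf|a|$. Hence $\|\Lambda\|^2\le Cf\,\E|a|^3=o(n)$. Finally let $Z'=X''/\sigma$. Then $\|Z-Z'\|\to0$, and the bounded variable $W-\tau-\chi(Z')$ tends to $0$ in probability. So
\begin{equation}\label{eq:gapprox}
\big\|g_\kappa-\kappa\chi(Z')X_\cT+\omega(\chi(Z')+kZ')\big\|=o(\sqrt n).
\end{equation}
The variable $X_\cT$ is centred and independent of $Z'$, so the last claim follows from the central limit theorem and \eqref{eq:chi}.
\end{proof}

The next lemma treats the remaining deviations, for an allocation that may differ slightly from $e$.

\begin{lemma}\label{lem:far}
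Let $y=y_I$ and fix $\lambda\in(0,1)$ and $\delta>0$. Suppose that $u\in\R^N$ has uniformly bounded entries and $u(\cS)\ge-\lambda\Gamma(\cS)$. If $\cS\neq\emptyset$ and $n\ge\delta N$, then
\[
\liminf\ \big(e(\cS)+fu(\cS)-v_I(\gamma,\cS)\big)/\sqrt{|\cS|}>0 .
\]
\end{lemma}

\begin{proof}
By passing to subsequences we may assume that $|\cS|/N$ converges. If the limit is $0$, then $e(\cS)+fu(\cS)=\tau\mu(\cS)+o(\sqrt{|\cS|})$ and Lemma \ref{lem:basic}(c) gives the claim. Otherwise, by Lemmas \ref{lem:basic}(c) and \ref{lem:near}, the numerator equals
\[
f\big(\Gamma(\cS)+u(\cS)\big)+\sigma_\cS\big(\ell(x)-k\big)+o(\sqrt N),\qquad x=(y_I-\mu(\N)-\omega)/\sigma_\cS .
\]
The first two terms are non-negative. If $|\cT|/N$ has a positive limit, the first is at least a constant times $\sqrt N$ by Lemma \ref{lem:basic}(a). If $|\cT|=o(N)$, then $\sigma_\cS/\sigma\to1$ and eventually $\omega^2\ge\delta N/2$. Then $x$ stays away from $\xi$, and the second term is at least a constant times $\sqrt N$.
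\end{proof}

\section{Robust Games and Payoff Distribution Schemes}\label{sec:rob}
We keep the break-away rule of \cite{DN}: a coalition leaves if it can do better under at least one admissible distribution. We state it for a general payoff distribution scheme.

\begin{definition}
A \emph{decision} consists of an order $y\ge0$ and, for every $P\in\cP_\rho$, a vector $x_P\in\R^N$ of expected payoffs with $x_P(\N)=v_P(y,\N)$. It is \emph{stable} if $x_P(\cS)\ge\bar v_P(\cS)$ for all $P\in\cP_\rho$ and all $\cS\subsetneq\N$.
\end{definition}

The payoffs may depend on $P$ in any way, and only the order has to be fixed in advance. Two schemes that can be operated in practice are of special interest.

A decision is \emph{proportional} if $x_P=v_P(y,\N)z$ for a fixed vector $z$ with $z(\N)=1$, and $v_P(y,\N)>0$ for all $P\in\cP_\rho$. This is the scheme of \cite{Timmer,DN}. The stable proportional decisions form the \emph{core}, which is the core of \cite{DN} by Lemmas 1 and 2 there. The \emph{least core value} of \cite{DN} is
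\begin{equation}\label{eq:lc}
s(\rho)=\inf_{(y,z)}\ \max_{\cS\subsetneq\N}\ \sup_{P\in\cP_\rho}\left\{\frac{\bar v_P(\cS)}{v_P(y,\N)}-z(\cS)\right\},
\end{equation}
where the infimum is over proportional decisions. It is non-decreasing in $\rho$.

A \emph{transfer-price} decision fixes quantities $y_i$ with sum $y$ and side payments $\nu_i$ with sum $0$. After the demands are observed, retailer $i$ receives
\[
\tau y_i+\I\{D\le y\}(d_i-y_i)+\nu_i ,
\]
and $x_P$ is the vector of expectations of these amounts. They add up to $\pi(y,D)$. Under this rule stock is traded at its realized dual price, as proposed by Anupindi et al.\ \cite{ABZ}.

Write $\delta_Pg=\E_Pg-\E g$. Since the marginals are fixed, $\delta_PZ=\delta_PX_\cT=0$. The following lemma limits the effect of ambiguity.

\begin{lemma}\label{lem:ent}
Let $P\in\cP_\rho$ with $0<\rho<\infty$.
\begin{itemize}
\item[(a)] For all $\gamma$ and $\cS$, $|v_P(\gamma,\cS)-v_I(\gamma,\cS)|\le C\sqrt{\rho|\cS|}$.
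\item[(b)] If $\rho\le1$ and $\E\exp(2|g|)\le K$, then $|\delta_Pg|\le\sqrt{2\rho}\,\|g\|+C_K\rho^{2/3}$, where $C_K$ depends only on $K$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t>0$, the variational formula for relative entropy \cite{BLM} gives
\[
\pm t\,\delta_Pg\le\rho+\log\E\exp(\pm t(g-\E g)) .
\]
For (a), the function $g=\pi(\gamma,d(\cS))$ depends on at most $|\cS|$ independent blocks, each of which changes it by at most $mB$. By the bounded differences inequality \cite{BLM}, the logarithm is at most $Ct^2|\cS|$. Take $t=\sqrt{\rho/|\cS|}$. For (b), Taylor's formula bounds the logarithm by $t^2\|g\|^2/2+C_Kt^3$ when $t\le\sqrt2$. Take $t=\sqrt{2\rho}/(\|g\|+\rho^{1/6})$, which is at most $\sqrt2\rho^{1/3}$.
\end{proof}

To show that (b) is nearly attained by $g_\kappa$, we need perturbations of $P_I$ that preserve all marginals exactly.

\begin{lemma}\label{lem:pert}
Fix $\alpha>0$ and $\kappa\in\{0,1\}$. Let $\cT$ lie in a single block, and let $w$ and $\omega$ be bounded. For large $R$ there is a function $h$ of the demands with $\|h\|_\infty=O(1)$ and $\|h-g_\kappa\|\le\alpha$ whose conditional expectation given any one block is zero. If $\kappa=0$, then $h$ does not depend on $\cT$. For $|t|\,\|h\|_\infty\le1$, the distribution $P=(1+th)P_I$ has marginals $P_1,\ldots,P_R$, and
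\[
\KL(P\|P_I)\le t^2\|h\|^2,\qquad \KL(P\|P_I)=t^2\|h\|^2/2+O(|t|^3).
\]
\end{lemma}

\begin{proof}
Smooth compactly supported functions are dense in $L^2(\varphi)$, and hence in each of its closed subspaces of finite codimension. By \eqref{eq:chi} we can fix such functions $\chi_1$ and $\chi_2$, as close as we wish to $\chi$ and $\chi+kx$ respectively, with
\[
\int\chi_1\varphi=\int\chi_2\varphi=0,\qquad\int\chi_2'\varphi=\int x\chi_2\varphi=0 .
\]
Let $h_0=\kappa\chi_1(Z)X_\cT-\omega\chi_2(Z)$. By \eqref{eq:gapprox} and the central limit theorem, close enough approximations give $\|h_0-g_\kappa\|\le\alpha/2$ for large $R$.

Lindeberg's replacement bound states that $|\E\psi(Z)-\int\psi\varphi|\le C\|\psi'''\|_\infty N^{-1/2}$. So $\E\chi_1(Z)$, $\E\chi_2(Z)$ and $\E\chi_2'(Z)$ are $O(N^{-1/2})$. Let $\E_r$ denote conditional expectation given block $r$, and let $Z_r=Z-X_{\N_r}/\sigma$. Taylor's formula gives
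\[
\E_r\chi_2(Z)=\E\chi_2(Z_r)+(X_{\N_r}/\sigma)\,\E\chi_2'(Z_r)+O(1/N)=\E\chi_2(Z_r)+O(1/N).
\]
If $\cT\not\subseteq\N_r$, then in the same way $\E_r[\chi_1(Z)X_\cT]$ is a constant plus $O(1/N)$. Here we use $\E[\chi_1'(Z_r)X_\cT]=O(N^{-1/2})$, which holds because $X_\cT$ is centred and its block changes $Z_r$ by $O(N^{-1/2})$. If $\cT\subseteq\N_r$, then $\E_r[\chi_1(Z)X_\cT]=X_\cT\E_r\chi_1(Z)=O(N^{-1/2})$.

Thus $\E h_0=O(N^{-1/2})$, and $\|\E_rh_0-\E h_0\|_\infty$ is $O(N^{-1/2})$ for one block and $O(1/N)$ for the others. Set
\[
h=h_0-\E h_0-\sum_{r=1}^R(\E_rh_0-\E h_0).
\]
Then $\E_rh=0$ for all $r$ and $\|h\|_\infty=O(1)$. The summands are independent and centred, so $\|h-h_0\|^2=O(1/N)$. The entropy estimates follow from $\E h=0$ and the fact that, on $[-1,1]$, the function $(1+x)\log(1+x)$ is at most $x+x^2$ and equals $x+x^2/2+O(|x|^3)$.
\end{proof}

\section{Large Robust Newsvendor Games}
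\subsection{Existence of Core Solutions}\label{sec:exist}
For $\theta,x\ge0$, define
\begin{equation}\label{eq:H}
H_\theta(x)=\max_{\omega\in\R}\left\{\theta\sqrt{x^2+\beta\omega^2}-\frac{\omega^2}2\right\}
=\begin{cases}\theta x,&x\ge\beta\theta,\\ \beta\theta^2/2+x^2/(2\beta),&x\le\beta\theta.\end{cases}
\end{equation}
The first expression shows that, for $0\le\lambda\le1$,
\begin{equation}\label{eq:Hprop}
H_{\lambda\theta}\le\lambda H_\theta,\qquad H_\theta\big(\sqrt{x^2+x'^2}\big)\le H_\theta(x)+\theta x'\le H_\theta(x)+H_\theta(x').
\end{equation}
For $\kappa\in\{0,1\}$, let $\theta_\kappa$ be the largest $\theta$ for which the following linear system has a solution $u\in\R^N$:
\begin{equation}\label{eq:sys}
\begin{aligned}
&u(\N)=0,\\
&u(\cS)\ge-\Gamma(\cS),&&\forall\,\cS\subseteq\N,\\
&u(\cT)+H_\theta(\kappa\sigma_\cT)\le\sigma_\cT^2/2,&&\forall\,\emptyset\ne\cT\subseteq\N_r,\ r=1,\ldots,R .
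\end{aligned}
\end{equation}
We call the last two lines the coalition constraints and the block constraints. The vector $u=0$ is feasible for $\theta\le c$. Every solution has some $u_i\ge0$, which forces $\beta\theta^2\le\sigma_{\{i\}}^2$. By compactness $\theta_\kappa$ is well defined, and $c\le\theta_1\le\theta_0\le C$. The two thresholds are
\begin{equation}\label{eq:rho}
\rho_\kappa=\frac{f^2\theta_\kappa^2}{2A}=\frac{k^2\theta_\kappa^2}{2\tau(1-\tau)\sigma^2},\qquad\kappa\in\{0,1\}.
\end{equation}
They lie between $c/N$ and $C/N$, and they depend only on $\tau$ and the covariance matrices of the blocks.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $R_0=R_0(\eps,\tau,m,B,L)$ such that the following holds for every game that satisfies Assumption \ref{as} and has $R\ge R_0$ blocks.
\begin{itemize}
\item[(a)] The core is non-empty if $\rho\le(1-\eps)\rho_1$, and it is empty if $\rho\ge(1+\eps)\rho_1$.
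\item[(b)] A stable transfer-price decision exists if $\rho\le(1-\eps)\rho_0$. No decision of any kind is stable if $\rho\ge(1+\eps)\rho_0$.
\end{itemize}
\end{theorem}

The proof uses two more lemmas. The first will force a stable order to be close to $y_I$.

\begin{lemma}\label{lem:cover}
If $P\in\cP_\infty$ has density at most $2$ with respect to $P_I$, then
\[
\sum_{i\in\N}\bar v_P(\N\setminus\{i\})\ge(N-1)\bar v_P(\N)-C\sqrt N .
\]
\end{lemma}

\begin{proof}
Choose $y$ with $\E_PW=\tau$, so that $\bar v_P(\N)=v_P(y,\N)=\E_P[WD]$. Apply \eqref{eq:id} with $\cT=\{i\}$ and $\omega=0$ to obtain
\[
\bar v_P(\N)-\bar v_P(\N\setminus\{i\})\le\E_P[Wd_i]+\E_P\Lambda .
\]
By Lemma \ref{lem:basic}(b), $\E_P\Lambda\le2B\,P_I(|D-y|\le B)\le C/\sqrt N$. Now sum over $i$.
\end{proof}

The second lemma turns approximate solutions of \eqref{eq:sys} into exact and bounded ones.

\begin{lemma}\label{lem:repair}
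Fix $\lambda\in(0,1)$ and let $\theta$ be bounded. Suppose that $u(\N)=0$, and that $u$ satisfies the coalition constraints up to a uniform error $o(N)$ and the block constraints at $\theta$ up to a uniform error $o(1)$. Then, for large $R$, system \eqref{eq:sys} at $\lambda\theta$ has a solution with uniformly bounded entries.
\end{lemma}

\begin{proof}
We use constants $\delta$, $K$ and $\delta'$, chosen in this order. The block constraints give $u_i\le C$. Since $u(\N)=0$, the set $\mathcal J=\{i:u_i<-K\}$ has at most $CN/K$ elements. Let $\hat u_i=\max\{u_i,-K\}$ and $\alpha=\hat u(\N)/N$. By Lemma \ref{lem:basic}(a),
\[
0\le\alpha\le-u(\mathcal J)/N\le\Gamma(\mathcal J)/N+o(1)\le C/\sqrt K+o(1).
\]
Define $u_i'=\lambda(\hat u_i-\alpha)$. This vector is bounded and has sum zero.

For large $K$, the vector $\hat u$ still satisfies the block constraints up to $o(1)$, because $\hat u(\cT)\le mC-K$ whenever $\cT$ meets $\mathcal J$. By \eqref{eq:Hprop},
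\begin{equation}\label{eq:rep}
u'(\cT)+H_{\lambda\theta}(\kappa\sigma_\cT)\le\lambda\sigma_\cT^2/2+o(1)
\end{equation}
for non-empty $\cT$ within a block. Since $\sigma_\cT^2\ge c$, the block constraints at $\lambda\theta$ hold for large $R$.

For the coalition constraints, let $\cT=\N\setminus\cS$ and apply Lemma \ref{lem:basic}(a) in three cases.
\begin{itemize}
\item If $|\cT|\le\delta N$, summing \eqref{eq:rep} over the blocks that meet $\cT$ gives $-u'(\cS)=u'(\cT)\le(\lambda+o(1))\sigma_\cT^2/2$. This is at most $\Gamma(\cS)$ if $\delta$ is small in terms of $\lambda$.
\item If $|\cT|>\delta N$ and $|\cS|>\delta'N$, then $\Gamma(\cS)\ge c\delta|\cS|$ and $-u'(\cS)\le\lambda\Gamma(\cS)+(\alpha+o(1))|\cS|$. This is at most $\Gamma(\cS)$ if $K$ is large in terms of $\lambda$ and $\delta$.
\item If $|\cS|\le\delta'N$, then $\Gamma(\cS)\ge c|\cS|/\sqrt{\delta'}$ and $-u'(\cS)\le(K+\alpha)|\cS|$. This is at most $\Gamma(\cS)$ if $\delta'$ is small in terms of $K$.\qedhere
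\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa=1$ for (a) and $\kappa=0$ for (b). In this proof, constants may depend on $\eps$. The sets $\cP_\rho$ are nested, so it suffices to treat $\rho=(1\pm\eps)\rho_\kappa$. Put $\theta=\sqrt{1\pm\eps}\,\theta_\kappa$, so that $\sqrt{2A\rho}=f\theta$. In each case we rule out a sequence of counterexamples with $R\to\infty$.

\medskip\noindent\emph{Existence for $\rho=(1-\eps)\rho_\kappa$.}
Let $\lambda=(1-\eps)^{1/4}$, so that $\theta=\lambda^2\theta_\kappa$. Apply Lemma \ref{lem:repair} to a solution of \eqref{eq:sys} at $\theta_\kappa$ and multiply the result by $\lambda$. This gives a bounded vector $u$ with
\begin{equation}\label{eq:strict}
u(\N)=0,\qquad u(\cS)\ge-\lambda\Gamma(\cS),\qquad u(\cT)+H_\theta(\kappa\sigma_\cT)\le\lambda\sigma_\cT^2/2 .
\end{equation}
Variances add across blocks, so by \eqref{eq:Hprop} the last inequality holds for every non-empty $\cT\subseteq\N$.

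Let $y=y_I$. If $\kappa=1$, use the shares $z=(e+fu)/\bar v_I(\N)$. Then $z_i=O(1/N)$, and $v_P(y,\N)\ge cN-O(1)>0$ by Lemma \ref{lem:ent}(a). If $\kappa=0$, use transfer prices with $\nu_i=fu_i$ and
\[
y_i=\mu_i+(y_I-\mu(\N))/N=\mu_i+O(N^{-1/2}).
\]
In both cases $x_I=e+fu$. Suppose that $x_P(\cS)<v_P(\gamma,\cS)$ along the sequence, for some $P\in\cP_\rho$, $\gamma$ and $\emptyset\ne\cS\subsetneq\N$. On a subsequence, either $n/N$ is bounded away from zero or $n=o(N)$.

Consider the first case. We have $|x_P(\cS)-x_I(\cS)|\le C\sqrt{\rho|\cS|}$. For $\kappa=1$ this follows from Lemma \ref{lem:ent}(a). For $\kappa=0$ it follows from Lemma \ref{lem:ent}(b) applied to $W\sum_{i\in\cS}(d_i-y_i)/\sqrt{|\cS|}$. The same bound holds for $|v_P(\gamma,\cS)-v_I(\gamma,\cS)|$. Since $\rho\to0$, this contradicts Lemma \ref{lem:far}.

Now let $n=o(N)$. By \eqref{eq:id} and \eqref{eq:exp},
\[
x_P(\cS)-v_P(\gamma,\cS)=f\big[(\sigma_\cT^2+\omega^2)/2-u(\cT)\big]+\delta_PG-\big(x_P(\cT)-x_I(\cT)\big)+o(fn).
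\]
Lemma \ref{lem:ent} gives $v_P(y,\N)-v_I(y,\N)=O(1)$ and $\delta_PW=O(N^{-1/2})$. So for both schemes
\[
x_P(\cT)-x_I(\cT)=(1-\kappa)\,\delta_P[(W-\tau)X_\cT]+O(|\cT|/N).
\]
Since $\delta_PZ=0$, the terms that depend on $P$ add up to $\delta_P(g_\kappa+\Lambda)+o(fn)$. We have $|g_\kappa+\Lambda|\le2|X_\cT|+|\omega|(2+|Z|)$, so Lemma \ref{lem:ent}(b) applies to $(g_\kappa+\Lambda)/\sqrt n$. With the norms computed in Lemma \ref{lem:near}, it yields
\[
x_P(\cS)-v_P(\gamma,\cS)\ge f\left[\frac{\sigma_\cT^2}2-u(\cT)+\frac{\omega^2}2-\theta\sqrt{\kappa\sigma_\cT^2+\beta\omega^2}\right]-o(fn).
\]
By \eqref{eq:H} and \eqref{eq:strict}, the bracket is at least $(1-\lambda)\sigma_\cT^2/2\ge c|\cT|$. It is also at least $\omega^2/4-C|\cT|$. Hence it is at least $cn$, and the right-hand side is eventually positive. This is a contradiction.

\medskip\noindent\emph{Non-existence for $\rho=(1+\eps)\rho_\kappa$.}
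Suppose that every game in the sequence has a stable decision, which is proportional if $\kappa=1$. Summing the stability conditions of the coalitions $\N\setminus\{i\}$ under $P_I$ and using Lemma \ref{lem:cover}, we obtain
\begin{equation}\label{eq:regret}
\bar v_I(\N)-v_I(y,\N)\le Cf .
\end{equation}
The left-hand side equals $\int_{y_I}^y(P_I(D\le t)-\tau)\,dt$, which is at least $cf\min\{w^2,N\}$ by Lemma \ref{lem:basic}(b). Thus $w=O(1)$.

Let $\theta'=(1+\eps)^{1/6}\theta_\kappa$ and $\theta''=(1+\eps)^{1/3}\theta_\kappa$, so that $\theta_\kappa<\theta'<\theta''<\theta$. Fix a non-empty $\cT$ within a block. Choose $\omega$ to attain the maximum that defines $H_{\theta'}(\kappa\sigma_\cT)$, with its sign chosen so that $w\omega\ge0$. Then $\omega$ is bounded. Also $\kappa\sigma_\cT^2+\beta\omega^2\ge c$, because $|\omega|=\theta'\sqrt\beta$ when $\kappa=0$. Take $h$ from Lemma \ref{lem:pert} with a small constant $\alpha$, and put
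\[
P_\cT=(1-th)P_I,\qquad t=\frac{f\theta''}{\sqrt A\,\|h\|}.
\]
Its relative entropy is $f^2\theta''^2/(2A)+O(f^3)$, so $P_\cT\in\cP_\rho$ for large $R$. Since $\E[hZ]=0$, Lemma \ref{lem:near} shows that $\E[hG]$ and $\|h\|^2$ both equal $A(\kappa\sigma_\cT^2+\beta\omega^2)+O(\alpha)+o(1)$. If $\alpha$ is small in terms of $\eps$, it follows that
\[
\delta_{P_\cT}G=-t\,\E[hG]\le-f\theta'\sqrt{\kappa\sigma_\cT^2+\beta\omega^2}.
\]
Under $P_\cT$, the coalition $\N\setminus\cT$ does not gain by ordering $\gamma=y-\mu(\cT)-\omega$. By \eqref{eq:id} and \eqref{eq:exp}, this implies
\begin{equation}\label{eq:blockbound}
x_{P_\cT}(\cT)\le v_{P_\cT}(y,\N)-v_{P_\cT}(\gamma,\N\setminus\cT)\le e(\cT)+f\big[\sigma_\cT^2/2-H_{\theta'}(\kappa\sigma_\cT)\big]+o(f).
\end{equation}

Next we find one distribution $Q\in\cP_\rho$ with $x_{P_\cT}(\cT)=x_Q(\cT)+o(f)$ for all such $\cT$. If $\kappa=0$, we can use the same $\omega$ and $h$ for every $\cT$, and we let $Q$ be the common value of the $P_\cT$. If $\kappa=1$, we let $Q=P_I$. In that case stability gives
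\[
0\le z_iv_I(y,\N)\le\bar v_I(\N)-\bar v_I(\N\setminus\{i\})\le B .
\]
So $z_i=O(1/N)$ by \eqref{eq:regret}, and $x_{P_\cT}(\cT)-x_I(\cT)=O(1/N)$ by Lemma \ref{lem:ent}(a).

Define $u$ by
\[
fu_i=x_Q(\{i\})-e_i-\big(v_Q(y,\N)-\bar v_I(\N)\big)/N .
\]
Then $u(\N)=0$, and the last term is $O(1/N)$ by \eqref{eq:regret} and Lemma \ref{lem:ent}(a). By \eqref{eq:blockbound}, $u$ satisfies the block constraints at $\theta'$ up to $o(1)$. For $\cS\subsetneq\N$, stability under $Q$ and Lemmas \ref{lem:ent}(a) and \ref{lem:basic}(c) give, uniformly in $\cS$,
\[
x_Q(\cS)\ge\bar v_I(\cS)-O(1)\ge\tau\mu(\cS)-f\sigma\sigma_\cS-o(\sqrt N).
\]
Since $e(\cS)=\tau\mu(\cS)-fb(\cS)+o(\sqrt N)$, we obtain $u(\cS)\ge-\Gamma(\cS)-o(N)$. Lemma \ref{lem:repair} with $\lambda=(1+\eps)^{-1/12}$ now makes \eqref{eq:sys} feasible at $\lambda\theta'>\theta_\kappa$. This contradicts the definition of $\theta_\kappa$.
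\end{proof}

\subsection{Threshold Computation}\label{sec:comp}
System \eqref{eq:sys} has exponentially many coalition constraints, but they are easy to check. With $q=b-u$ they read $q(\cS)\le\sigma\sigma_\cS$. Since $\sigma\sigma_\cS=\inf_{t>0}\{t\sigma_\cS^2+\sigma^2/(4t)\}$, they are equivalent to
\begin{equation}\label{eq:sep}
\sum_{r=1}^R\max_{\cT\subseteq\N_r}\{q(\cT)-t\sigma_\cT^2\}\le\frac{\sigma^2}{4t},\qquad\forall\,t>0 .
\end{equation}
Each maximum is a piecewise linear function of $t$ with at most $2^m$ pieces. For a given $u$, therefore, at most $2^mR$ coalitions have to be examined. For single-retailer blocks, $u$ can be eliminated altogether.

\begin{proposition}\label{prop:closed}
Suppose that all blocks are single retailers, numbered so that their standard deviations $\sigma_i$ are non-decreasing. Then $\theta_\kappa$ is the largest $\theta$ such that
\begin{equation}\label{eq:prefix}
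\sum_{i\le j}\left(\frac{\sigma_i^2}2+H_\theta(\kappa\sigma_i)\right)\le\sigma\Big(\sum_{i\le j}\sigma_i^2\Big)^{1/2},\qquad j=1,\ldots,N .
\end{equation}
If in addition $\max_i\sigma_i\le2\min_i\sigma_i$, then
\[
\rho_1=\frac{k^2}{8\tau(1-\tau)}\cdot\frac{\sum_i\sigma_i^2}{(\sum_i\sigma_i)^2},\qquad
\rho_0=\frac{k^2}{2(\tau(1-\tau)-k^2)}\cdot\frac1N .
\]
\end{proposition}

\begin{proof}
Let $l_i=\sigma_i^2/2+H_\theta(\kappa\sigma_i)$. The system asks for $q\ge l$ with $q(\cS)\le\sigma\sigma_\cS$ for all $\cS$ and equality for $\N$. It is clearly necessary that $l(\cS)\le\sigma\sigma_\cS$ for all $\cS$. This is also sufficient, by a standard polymatroid argument \cite{Edm}. Starting from $l$, raise the coordinates until each belongs to a tight set. The function $\cS\mapsto\sigma_\cS$ is submodular, so unions of tight sets are tight, and hence $\N$ is tight.

By \eqref{eq:H}, the ratio $l_i/\sigma_i^2$ is non-increasing in $i$. For $q=l$, the maximizing coalition $\{i:l_i>t\sigma_i^2\}$ in \eqref{eq:sep} is therefore an initial segment. This proves \eqref{eq:prefix}.

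For the last claim, take $\theta=\sigma^2/(2\sum_i\sigma_i)$ if $\kappa=1$, and $\theta=\sigma/\sqrt{\beta N}$ if $\kappa=0$. In the first case $\theta\le\min_i\sigma_i$, so $H_\theta(\sigma_i)=\theta\sigma_i$. In both cases $\sum_iH_\theta(\kappa\sigma_i)=\sigma^2/2$. The constraint $j=N$ is thus tight, and no larger $\theta$ is feasible. For any $\cS$, let $x=\sigma_\cS/\sigma$ and let $\eta$ be the fraction of $\sum_iH_\theta(\kappa\sigma_i)$ contributed by $\cS$. The inequality $l(\cS)\le\sigma\sigma_\cS$ reads $\eta\le2x-x^2$. The ratios $H_\theta(\kappa\sigma_i)/\sigma_i^2$ differ by a factor of at most $4$, so
\[
\eta\le\frac{4x^2}{1+3x^2}=2x-x^2-\frac{x(1-x)(2-3x+3x^2)}{1+3x^2}\le2x-x^2 .
\]
Hence $\theta=\theta_\kappa$, and \eqref{eq:rho} gives the formulas.
\end{proof}

\begin{example}
Let all blocks be single retailers with equal demand variances, and let the price be twice the cost. Then $\tau=1/2$ and $k^2=1/(2\pi)$, so
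\[
\rho_1=\frac1{4\pi N},\qquad\rho_0=\frac1{(\pi-2)N}.
\]
For large $N$, transfer prices withstand about eleven times as much total correlation as proportional shares, and no scheme improves on this asymptotically. Within Assumption \ref{as}, the means and the shapes of the marginals do not affect these thresholds.
\end{example}

\subsection{The Least Core}\label{sec:least}
Beyond the thresholds, the least core value \eqref{eq:lc} measures how unstable the game is. It passes through three regimes, the last of which contains the full Fr\'echet class.

\begin{theorem}\label{thm:least}
There are positive constants $c$, $C$ and $R_0$, depending only on $\tau,m,B,L$, such that under Assumption \ref{as}, for $R\ge R_0$ and $C/N\le\rho\le\infty$,
\[
c\,\min\left\{\frac\rho{\sqrt N},\sqrt{\frac\rho N},1\right\}\le s(\rho)\le C\,\min\left\{\frac\rho{\sqrt N},\sqrt{\frac\rho N},1\right\}.
\]
\end{theorem}

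\begin{proof}
\emph{Upper bound.} If $y$ is the sum of the optimal orders of the blocks, then superadditivity of $\pi$ gives $v_P(y,\N)\ge\sum_r\bar v_I(\N_r)\ge cN$ for all $P\in\cP_\infty$, as in \cite{DN}. Since $\bar v_P(\cS)\le BN$, equal shares show that $s(\rho)\le C$.

We may therefore assume that $\rho/N$ is below a small constant. Then $v_P(y_I,\N)\ge cN$ on $\cP_\rho$ by Lemma \ref{lem:ent}(a). Take $y=y_I$ and $z=e/\bar v_I(\N)$, so that $0\le z_i\le C/N$. It suffices to show that
\[
\Delta:=v_P(\gamma,\cS)-z(\cS)v_P(y_I,\N)\le C\sqrt N\min\{\rho,\sqrt\rho\}
\]
for all $P\in\cP_\rho$, $\gamma$ and $\cS\subsetneq\N$. By Lemma \ref{lem:ent}(a),
\begin{equation}\label{eq:Delta}
\Delta\le C\sqrt{\rho|\cS|}-\big(e(\cS)-v_I(\gamma,\cS)\big)\le C\sqrt{\rho N},
\end{equation}
which settles $\rho\ge1$.

For $\rho\le1$, suppose that $\Delta/(\rho\sqrt N)\to\infty$ along a sequence with $R\to\infty$. If $n/N$ is bounded away from zero on a subsequence, then \eqref{eq:Delta} and Lemma \ref{lem:far} with $u=0$ give, for some $c'>0$,
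\[
\Delta\le(C\sqrt\rho-c')\sqrt{|\cS|}=O(\rho\sqrt N).
\]
Otherwise $n=o(N)$, and \eqref{eq:exp} gives $e(\cS)-v_I(\gamma,\cS)\ge cfn$. By \eqref{eq:id}, passing from $P_I$ to $P$ changes $\Delta$ by $z(\cT)(v_P(y_I,\N)-\bar v_I(\N))-\delta_PG$. Since $|G|\le2|a|$, Lemma \ref{lem:ent} bounds this change by $C\sqrt{\rho n}$. Hence
\[
\Delta\le C\sqrt{\rho n}-cfn=O(\rho/f)=O(\rho\sqrt N).
\]
Both cases contradict the supposition.

\medskip\noindent\emph{Lower bound.} Fix a proportional decision $(y,z)$, and let $\hat s$ be its objective value in \eqref{eq:lc}.

First let $\rho\le1$. Lemma \ref{lem:pert} with $\kappa=0$, $\omega=-1$, $w=0$ and small $\alpha$ provides a bounded $h$ with $\E[h\,\I\{D\le y_I\}]=\E[hg_0]\ge A\beta/2$. Let $t$ be a small constant times $\sqrt\rho$. The distributions $P^\pm=(1\pm th)P_I$ then lie in $\cP_\rho$ and have density at most $2$ with respect to $P_I$. Take $P=P^+$ if $y\ge y_I$, and $P=P^-$ otherwise.

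The concave function $v_P(\cdot,\N)$ has derivative $\tau-P(D\le\cdot)$, which is Lipschitz with constant $C/\sqrt N$. At $y_I$ this derivative is at most $-c\sqrt\rho$ for $P^+$ and at least $c\sqrt\rho$ for $P^-$. Therefore
\[
\bar v_P(\N)-v_P(y,\N)\ge\bar v_P(\N)-v_P(y_I,\N)\ge c\rho\sqrt N .
\]
Summing over the coalitions $\N\setminus\{i\}$ and applying Lemma \ref{lem:cover}, we find
\[
N\hat s\ge\frac{(N-1)\bar v_P(\N)-C\sqrt N}{v_P(y,\N)}-(N-1)\ge\frac{c(N-1)\rho\sqrt N-C\sqrt N}{v_P(y,\N)} .
\]
Since $0<v_P(y,\N)\le BN$, this gives $\hat s\ge c\rho/\sqrt N$ when $\rho N$ exceeds a large constant. Monotonicity of $s$ extends the lower bound to $1\le\rho\le C_1$ for any fixed $C_1$.

Now let $\rho\ge C_1$ and $t=\min\{1,\sqrt{\rho/N}\}$. Split $\N$ into two coalitions, consisting of $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$ blocks. For each of them, say $\cU$, let $P^\cU$ be the equal mixture of the two product measures
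\[
\prod_{r:\,\N_r\subseteq\cU}\Big(1+\frac{tX_{\N_r}}{mB}\Big)P_I\qquad\text{and}\qquad\prod_{r:\,\N_r\subseteq\cU}\Big(1-\frac{tX_{\N_r}}{mB}\Big)P_I .
\]
This mixture has the prescribed marginals. By convexity and additivity, its relative entropy is at most $Rt^2\le\rho$. The two components shift the mean of $D$ by $\pm t\sigma_\cU^2/(mB)$, so \eqref{eq:mis} gives
\[
0<v_{P^\cU}(y,\N)\le\tau\mu(\N)-ctN .
\]
The demands outside $\cU$ have the same distribution as under $P_I$. Adding the constraints of the two coalitions $\N\setminus\cU$ and using Lemma \ref{lem:basic}(c), we obtain
\[
1+2\hat s\ge\frac{\tau\mu(\N)-C\sqrt N}{\tau\mu(\N)-ctN}.
\]
For large $C_1$ and $R_0$, this yields $\hat s\ge ct$.
\end{proof}

\section{Conclusion}
For large robust newsvendor games with bounded blocks, demands and densities, we have located the amount of dependence ambiguity at which balancedness is lost. The threshold is of order $1/N$ and can be computed from covariances. More flexible payoff distribution schemes raise it by at most a constant factor, and transfer prices realize the whole of this gain. We have also determined the order of the least core value beyond the thresholds, up to the full Fr\'echet class. The results are asymptotic, and we have not made $R_0$ explicit. They do not cover discrete demands, or ambiguity sets centred at a distribution with dependent blocks.

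\section*{Appendix: Proof of Lemma \ref{lem:basic}}
(a) A unit vector $a\in\R^{\N_r}$ has an entry of absolute value at least $m^{-1/2}$. Integrating out the other coordinates shows that $\sum_{i\in\N_r}a_id_i$ has density at most $C$, and hence variance at least $c$. By independence of the blocks,
\[
c\sum_ia_i^2\le\mathrm{Var}\Big(\sum_ia_id_i\Big)\le C\sum_ia_i^2,\qquad\forall\,a\in\R^N .
\]
This gives the bounds on $\sigma_\cS$. Only the block of $i$ contributes to $b_i$, so $|b_i|\le C$. Expanding the squares shows that
\[
\Gamma(\cS)=\frac{\sigma\sigma_\cS}2\,\|X_\cS/\sigma_\cS-Z\|^2=\frac{\sigma_\cT^2-(\sigma-\sigma_\cS)^2}2 .
\]
In the first expression, each $d_i$ with $i\in\cT$ has coefficient $-1/\sigma$, so the squared norm lies between $c|\cT|/\sigma^2$ and $4$. In the second, $|\sigma^2-\sigma_\cS^2|=|2b(\cT)-\sigma_\cT^2|\le C|\cT|$, so $(\sigma-\sigma_\cS)^2\le C|\cT|^2/N$. The three bounds on $\Gamma$ follow.

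(b) This is the classical local limit argument \cite{Pet}, which we include to show uniformity. The variable $d(\cS)$ is a sum of $J$ independent block terms, where $|\cS|/m\le J\le|\cS|$. Each term has values in $[0,mB]$ and density at most $C$, which settles $J=1$. Let $\psi$ be the characteristic function of one term, and let $V$ be the difference of two independent copies of it. Since $V$ is bounded and has a bounded density, $tV$ is at distance at least $c\min\{|t|,1\}$ from $2\pi\mathbb Z$ with probability at least $1/2$. Hence
\[
|\psi(t)|^2=\E\cos(tV)\le1-c\min\{t^2,1\}.
\]
Also $\int|\psi|^2\le C$ by Plancherel's theorem. For $J\ge2$, the modulus of the characteristic function of $X_\cS/\sigma_\cS$ is therefore at most $\exp(-ct^2)$ for $|t|\le\sigma_\cS$, and its integral over $|t|>\sigma_\cS$ is at most $C\sigma_\cS\exp(-c(J-2))$. Fourier inversion gives the density bound. Combined with the central limit theorem and dominated convergence, it also gives the uniform convergence.

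(c) If $\cS$ lies in one block, then $v_I(\gamma,\cS)\ge\tau\gamma-C\gamma^2$ for $\gamma\ge0$, so $\bar v_I(\cS)\ge c$. Superadditivity gives $\bar v_I(\cS)\ge c|\cS|$ in general. By (b), $\E|d(\cS)-\gamma|\ge c\sqrt{|\cS|}$ for every $\gamma$, while $\E|X_\cS|\le\sigma_\cS$. The two bounds on $\tau\mu(\cS)-\bar v_I(\cS)$ now follow from \eqref{eq:mis}. Finally, the error in the expansion of $v_I(\gamma,\cS)$ is at most $\sigma_\cS\int|P_I(X_\cS\le\sigma_\cS x)-\Phi(x)|\,dx$. The integral tends to zero by the central limit theorem and Chebyshev's inequality.\hfill$\square$

\end{document}
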